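# Nearly Optimal Selective Inference for Generalized Isotonic Recursive Partitioning under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized isotonic recursive partitioning (GIRP) selects each cut from a family that can be exponentially large, so the groups it forms are biased. We show that this bias can be read from the spacings of the final fitted values. We work on an arbitrary finite partial order, with independent Gaussian noise of known variance.

For any coercive convex loss of the residual, and means in a known interval, we give finite-sample confidence intervals for the true means of all groups at once. They use neither data splitting nor randomization. Coverage holds conditionally on the ranking and residuals of the final fit. Among intervals with this property, their lengths are optimal in probability up to a factor $(\log n)^{3/2}$, group by group, when the means lie in the middle half of the known interval and its length is at least the noise level.

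For squared loss, we estimate the bias of all cuts to within $O_P(n^{-1/8}\log^{1/4}n)$ per observation, uniformly over partial orders and mean vectors. This gives a stopping rule that matches, to the same accuracy, the best model on the path truncated to a fixed range. For squared loss we also show that the ordinary $F$-test is valid at every node, with unknown variance and no correction for selection.

## 1 Introduction

This paper develops inference for the models produced by the GIRP algorithm of Luss and Rosset (2014). Given responses $y_1,\dots,y_n$ and a partial order $\preceq$ on the observations, generalized isotonic regression solves
$$\min\Big\{\sum_{i=1}^n\rho(y_i-\hat y_i):\ \hat y_i\le \hat y_{i'}\ \text{ whenever } i\preceq i'\Big\}.\tag{1}$$
We take $\rho:\mathbb R\to\mathbb R$ convex with $\rho(u)\to\infty$ as $|u|\to\infty$. This includes the squared, Huber and $p$-norm losses. GIRP starts from a single group and repeatedly cuts a group into a lower and an upper part. The intermediate models form a regularization path, and in the experiments of Luss and Rosset an early model is often far better than the last one.

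The path raises a question that the algorithm does not answer: which cuts reflect signal, and which fit noise? Luss and Rosset decide with a validation sample, and remark that the usual degrees of freedom do not carry over to general losses. We study the question in the model
$$y=\theta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{2}$$
where $\theta$ need not be isotonic. The difficulty is the noise that a cut collects on its upper side. For squared loss and constant $\theta$, the first cut collects an expected total of order at least $\sigma n^{1-1/d}$ on a $d$-dimensional lattice. It collects order $\sigma n$ when no two points are comparable.

Two lines of earlier work bear on this. The first concerns degrees of freedom. Meyer and Woodroofe (2000) showed that the number of distinct fitted values estimates them for the final least squares fit. Intermediate models are discontinuous in $y$, and this adds a term to the expected optimism (Tibshirani 2015; Mikkelsen and Hansen 2018). Luss, Rosset and Shahar (2012) evaluated it along the least squares path by simulation.

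The second line is selective inference (Fithian, Sun and Taylor 2014; Lee et al. 2016). It has been applied to the generalized lasso (Hyun, G'Sell and Tibshirani 2018) and to regression trees (Neufeld, Gao and Witten 2022; Nakamura 2026). Its intervals can have infinite expected length (Kivaranovic and Leeb 2021). Randomization avoids this (Rasines and Young 2023), but changes the model that is fitted.

Our starting point is that the noise collected by a cut is close to $\sigma^2$ times the local density of distinct fitted values at the level of that cut. We obtain the following results under (2), on every partial order.

- **Simultaneous intervals.** For every loss in (1), known $\sigma$ and $\theta\in[0,V]^n$, we give intervals for the true means of all groups (Theorem 3). They are valid conditionally on the ranking and residuals of the final fit.
- **Near optimality.** For $V\ge\sigma$ and $\theta\in[V/4,3V/4]^n$, we determine the shortest length that such a conditional interval can have, for each group, up to a factor $(\log n)^{3/2}$ in probability. Our intervals attain it (Theorem 8).
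- **A stopping rule.** For squared loss and known $\sigma$, the biases of all cuts can be estimated at a rate that depends on neither the order nor $\theta$ (Theorem 4). Among path models truncated to a fixed range, the resulting rule is asymptotically as good as the best one in hindsight (Corollary 6).
- **Unadjusted tests.** For squared loss, the usual analysis of variance $p$-value is valid at every node, even when $\sigma$ is unknown (Proposition 5).

Section 2 describes the methods, and Section 3 evaluates the lengths of the intervals. Longer proofs are in the Appendix.

### 1.1 Definitions

For a vector $z$ and a set $A$, write $z(A)=\sum_{i\in A}z_i$, and let $1_A$ be the indicator vector. A set $U$ is an *upper set* if $i\in U$ and $i\preceq i'$ imply $i'\in U$.

The solutions of (1) form a compact set that is closed under coordinatewise minima. We let $\hat y$ be the least solution. Its distinct values are $t_1<\dots<t_K$, and its *blocks* are $B_k=\{i:\hat y_i=t_k\}$. The *ranking* is the list $(B_1,\dots,B_K)$. We write $S$ for the ranking together with the residual vector $e=y-\hat y$.

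For $0\le j\le K$, *cut* $j$ is the upper set $U_j=B_{j+1}\cup\dots\cup B_K$. Its *bias* and its *gap* are
$$N_j=\varepsilon(U_j),\qquad g_j=t_{j+1}-t_j,$$
with $t_0=-\infty$ and $t_{K+1}=\infty$. A *band* is a set $G=U_j\setminus U_{j'}$ with $j<j'$.

Throughout, $n\ge2$, $0<\alpha\le0.1$ and $L=\log(n^4/\alpha)$. When a bound $\theta\in[0,V]^n$ is used, we take $V\ge\sigma$. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

## 2 Inference along the Partitioning Path

Section 2.1 reduces the problem to one dimension. Sections 2.2 and 2.3 construct the intervals and the bias estimates. Section 2.4 relates them to other methods, and Section 2.5 applies them to stopping.

### 2.1 The path and the ranking

Fix a ranking $\pi$ that is compatible with $\preceq$. Let $\mathcal C_\pi$ be the cone of vectors that are isotonic within each block. Near a vector $z$ with ranking $\pi$, the feasible set of (1) coincides with $z+\mathcal C_\pi$. By convexity, $z$ is the least solution exactly when $e=y-z$ satisfies
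$$\sum_i\rho(e_i-h_i)\ge\sum_i\rho(e_i)\quad\text{for all }h\in\mathcal C_\pi,\ \text{ with equality only if }h\ge0.\tag{3}$$
This condition does not involve the values of $z$. They can be moved freely, provided that their order is kept.

**Theorem 1.** *Under (2), conditionally on $S$, the values $t_1,\dots,t_K$ are distributed as independent variables*
$$t_k\sim N\Big(\frac{\theta(B_k)-e(B_k)}{|B_k|},\ \frac{\sigma^2}{|B_k|}\Big)$$
*conditioned on $t_1<\dots<t_K$.*

Neither the partial order nor the loss appears in this law.

We now connect it with GIRP, which requires a differentiable $\rho$. Put $f_i(u)=\rho(y_i-u)$. The algorithm fits a group $G$ by its weight $w_G$, a minimizer of $\sum_{i\in G}f_i$. It cuts $G$ along an upper set $U$ of $G$ that minimizes $\sum_{i\in U}f_i'(w_G)$. Ties matter when $\rho$ is not strictly convex (Won and Jung 2024), and we always take the smallest weight and the smallest optimal upper set. The next statement is a form of the threshold property of Hochbaum and Queyranne (2003).

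**Proposition 2.** *Let $\rho$ be differentiable, $G$ a band and $\tau\in\mathbb R$. The smallest upper set of $G$ that minimizes $\sum_{i\in U}f_i'(\tau)$ is $G\cap\{\hat y>\tau\}$. Consequently every group formed by GIRP is a band, and every model on the path is a nondecreasing function of $\hat y$.*

It therefore suffices to treat all bands simultaneously. Our results about bands do not need differentiability.

### 2.2 The interval algorithm

A *window* is a set of consecutive cuts $W=\{a,\dots,a+q\}$. It is an *end window* if it contains $0$ or $K$, and *interior* otherwise. Define
$$q_W=q,\qquad r_W=\sum_{k\in W}g_k,\qquad m_W=|U_a|-|U_{a+q}|,\qquad d_W=\frac{q_W}{r_W}.$$
Thus $W$ spans an interval of length $r_W$, which has $q_W$ fitted values and $m_W$ observations in its interior. The ratio $d_W$ is the local density of fitted values.

The *ramp* of an interior window is
$$v_W=\sum_{k\in W}\frac{g_k}{r_W}\,1_{U_k}.$$
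For a window containing exactly one end $k\in\{0,K\}$, put $v_W=1_{U_k}$. In both cases
$$\|v_W-1_{U_j}\|_1\le m_W\qquad\text{for } j\in W.\tag{4}$$
Finally, let
$$s_W=\frac{2\sigma^2\big(\sqrt{q_WL}+L\big)}{r_W}.$$
For end windows $r_W=\infty$, so $d_W=s_W=0$.

Adding $\delta v_W$ to $y$ stretches the gaps in $W$ by a common factor and leaves $S$ unchanged. The logarithm of the Jacobian grows at rate $d_W$, while the Gaussian log density falls at rate $\langle\varepsilon,v_W\rangle/\sigma^2$. At a typical sample point these two rates nearly balance. Algorithm 1 turns this balance into an interval.

> **Algorithm 1 (Spacing intervals).**
> *Input:* $y$, $\hat y$, $\sigma$, $V$, $\alpha$ and a band $G=U_j\setminus U_{j'}$.
>
> 1. For each pair of disjoint windows $W\ni j$ and $W'\ni j'$, set $v=v_W-v_{W'}$.
> 2. Form the interval with center $\langle y,v\rangle-\sigma^2(d_W-d_{W'})$ and radius
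> $$\sigma\|v\|\sqrt{2L}+s_W+s_{W'}+V(m_W+m_{W'}).$$
> 3. Return the intersection $I_G$ of these intervals with $[0,V|G|]$.

No refitting is required. Using only some of the pairs preserves coverage.

**Theorem 3.** *Assume (2), with any loss in (1). Conditionally on $S$, with probability at least $1-\alpha$, every pair of disjoint windows with $W$ below $W'$ satisfies*
$$\big|\langle\varepsilon,v\rangle-\sigma^2(d_W-d_{W'})\big|\le\sigma\|v\|\sqrt{2L}+s_W+s_{W'},\qquad v=v_W-v_{W'}.\tag{5}$$
*If $\theta\in[0,V]^n$, then on this event $\theta(G)\in I_G$ for every band $G$.*

In particular, $I_G/|G|$ covers the true mean of every group on the path, however the stopping point is chosen.

### 2.3 Estimating the bias of every cut

Algorithm 1 pays for each observation inside a window, so it can be imprecise at a cut that lies between two very large blocks. For squared loss we can interpolate across such blocks, if we ask only for an unconditional guarantee.

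Let $h=\sigma n^{-3/4}(\log n)^{1/2}$. For $0<j<K$, define
$$W^-=\{k\le j:\ t_{k+1}\ge t_j-h\},\qquad W^+=\{k\ge j:\ t_k\le t_j+h\}.$$
Since $\|v_{W^-}\|_1\ge|U_j|\ge\|v_{W^+}\|_1$, there is $\lambda\in[0,1]$ with
$$\lambda\|v_{W^-}\|_1+(1-\lambda)\|v_{W^+}\|_1=|U_j|.\tag{6}$$
Set $\hat N_j=\sigma^2\{\lambda d_{W^-}+(1-\lambda)d_{W^+}\}$, and $\hat N_0=\hat N_K=0$.

**Theorem 4.** *Assume (2) and $\rho(u)=u^2$. For every partial order and every $\theta\in\mathbb R^n$, with probability at least $1-\alpha$,*
$$\max_{0\le j\le K}|\hat N_j-N_j|\le C_\alpha\,\sigma\,n^{7/8}(\log n)^{1/4}.$$

The proof regards the optimal cut value as a convex function of two variables, the noise amplitude and the level of the cut. If the bias is far from affine in $|U_j|$ over a short range of levels, the gradients of this function sweep out a large area at nearby amplitudes. The total area is bounded, so this can happen only for a small set of amplitudes.

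### 2.4 Relations to other methods

When no two points are comparable, the relation $N_j\approx\sigma^2d_W$ is an integrated form of Tweedie's formula (Efron 2011). Integrated over all levels, it becomes the count of Meyer and Woodroofe (2000). Mikkelsen and Hansen (2018) found a related identity in expectation for the refitted lasso.

A window with a single gap gives the truncated Gaussian law that underlies the method of Lee et al. (2016). Longer windows bring in a polar Jacobian, as in the work of Yang et al. (2016) on group sparsity. Here the Jacobian lets us pool many nearly active constraints, and Theorem 8 shows that this pooling recovers nearly all of the available precision.

The invariance in (3) also gives a simple test. For squared loss, let $\mathcal T$ be the tree of groups formed by GIRP, with children labeled lower and upper. It does not record the order in which the cuts are made. For a node $G$ containing $K_G$ blocks, with $1<K_G<|G|$ and mean response $\bar y_G$, put
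$$F_G=\frac{\sum_{i\in G}(\hat y_i-\bar y_G)^2/(K_G-1)}{\sum_{i\in G}(y_i-\hat y_i)^2/(|G|-K_G)}.$$
Let $p_G$ be the upper tail probability of $F_G$ under the $F_{K_G-1,\,|G|-K_G}$ law. For other nodes let $p_G=1$.

At the root this is a classical conditional test of order restricted inference (see Robertson, Wright and Dykstra 1988; Susko 2013). Below the root, $G$ has itself been chosen from the data.

**Proposition 5.** *Assume (2) and $\rho(u)=u^2$, with $\sigma$ unknown. If $\theta$ is constant on a node $G$ of $\mathcal T$, then $P(p_G\le x\mid\mathcal T)\le x$ for all $x\in[0,1]$. Suppose that we descend from the root and cut $G$ only when $p_G\le\alpha|G|/n$. Then with probability at least $1-\alpha$, no group on which $\theta$ is constant is cut.*

**Proof.** Fix a possible tree $T$ and a node $G$ on which $\theta$ is constant, with $1<K_G<|G|$. Using the blocks of $T$, write the centered responses on $G$ as $z+z'$, where $z$ is constant on blocks and $z'$ has zero block sums.

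Let $Z$ consist of the responses outside $G$, the mean $\bar y_G$, the directions of $z$ and $z'$, and $\|z\|^2+\|z'\|^2$. Before conditioning on the tree, $R=\|z\|^2/\|z'\|^2$ is independent of $Z$ and has the appropriate scaled $F$ law.

Suppose that $\mathcal T=T$, and decrease $R$ with $Z$ fixed. The residuals in $G$ are multiplied by a positive number. This preserves (3), which for squared loss is a separate homogeneous condition on each block. The fitted values in $G$ contract toward $\bar y_G$, so the ranking is preserved.

The weights of the ancestors of $G$ do not change, and $G$ stays on the same side of each. Inside $G$, all weights and fitted values undergo one increasing affine map. By Proposition 2 the tree is still $T$.

Given $Z$, the event $\mathcal T=T$ therefore truncates $R$ from above only. This proves the first claim. For the second, the highest nodes on which $\theta$ is constant are disjoint and determined by $\mathcal T$. An error requires cutting one of them, and their levels sum to at most $\alpha$. ∎

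### 2.5 Regularization by stopping

Cutting $G$ into $G^-$ and $G^+$ changes the true squared error by a known affine function of $(\theta(G^-),\theta(G^+))$. One rule is to make the cut only if this change is negative throughout $I_{G^-}\times I_{G^+}$. Under the assumptions of Theorem 3, with probability at least $1-\alpha$, every cut that is made then reduces the true error.

A second rule aims at the best model. By Proposition 2, a model on the path, truncated to $[0,V]$, has the form
$$M=\sum_{j=0}^{K-1}a_j1_{U_j},\qquad a_j\ge0,\quad \sum_ja_j\le V.\tag{7}$$
Given estimates $\hat N_j$, let $\hat M$ minimize
$$\|y-M\|^2+2\sum_ja_j\hat N_j\tag{8}$$
over a finite collection $\mathcal M$ of such models. The collection may depend on the data. For example, it may contain the whole path and every pruning of the tree.

**Corollary 6.** *If $\max_j|\hat N_j-N_j|\le\Delta$, then $\|\hat M-\theta\|^2\le\min_{M\in\mathcal M}\|M-\theta\|^2+4V\Delta$. In particular, under the assumptions of Theorem 4, with probability at least $1-\alpha$,*
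$$\frac1n\|\hat M-\theta\|^2\le\min_{M\in\mathcal M}\frac1n\|M-\theta\|^2+C_\alpha V\sigma\,n^{-1/8}(\log n)^{1/4}.$$

**Proof.** Up to a term that does not depend on $M$, the error $\|M-\theta\|^2$ equals $\|y-M\|^2+2\sum_ja_jN_j$. By (7), this differs from (8) by at most $2V\Delta$. ∎

The sum $\sum_ja_j\hat N_j$ estimates $\langle\varepsilon,M\rangle$, whose expectation is $\sigma^2$ times the degrees of freedom of $M$. For other losses and $\theta\in[0,V]^n$, we take $\hat N_j$ to be $y(U_j)$ minus the midpoint of $I_{U_j}$. Theorem 7 below then bounds $\Delta$.

## 3 Performance evaluation

We first bound the lengths $|I_G|$. We then compare them with those of all other conditionally valid intervals.

### 3.1 Length of the intervals

Let $b$ be the size of the largest block, and put $\Lambda=\max_jN_j+\sigma\sqrt{2nL}$. On every partial order, $\max_jN_j\le\|\varepsilon\|_1$, and $\|\varepsilon\|_1\le\sigma n$ with probability at least $1-e^{-cn}$.

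**Theorem 7.** *On the event (5), the following hold for any loss in (1).*

*(a) Every band satisfies*
$$|I_G|\le C\big\{\sigma\sqrt{|G|L}+VbL+(VbL\Lambda^2)^{1/3}\big\}.$$

*(b) For each $p\in(0,1]$ there is a set of Lebesgue measure at most $pV$ such that, for all $\tau<\tau'$ outside it, the band $G=\{\tau<\hat y\le\tau'\}$, if nonempty, satisfies*
$$|I_G|\le Cp^{-1}(\sigma^2n\Lambda L)^{1/3}.$$

Fix $\sigma$, $V$, $\alpha$ and $p$. Part (b) locates the mean of a band of size proportional to $n$ to within $O((\log n/n)^{1/3})$, whatever the dimension, provided that its two levels are not exceptional. Part (a) gives Corollary 6 a remainder of $O((b\log n/n)^{1/3})$ per observation for every loss.

### 3.2 Optimality

Let $\gamma_k=E_\theta[g_k\mid S]$. For a cut $j$ and a band $G=U_j\setminus U_{j'}$, define
$$\kappa_j=\min_{W\ni j}\Big\{Vm_W+\sigma^2\Big(\sum_{k\in W}\gamma_k^2\Big)^{-1/2}\Big\},\qquad \ell_G=\min\big\{V|G|,\ \sigma\sqrt{|G|}+\kappa_j+\kappa_{j'}\big\}.$$
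The second term in $\kappa_j$ is zero for end windows. The term $\sigma\sqrt{|G|}$ is what a group fixed in advance would cost. The terms $\kappa_j$ and $\kappa_{j'}$ are the costs of selecting its two boundaries.

Fix a value of $S$ and a band $G$. Call an interval $I=I(y)$ *valid on* $\Theta$ if $P_{\theta'}(\theta'(G)\in I\mid S)\ge0.9$ for all $\theta'\in\Theta$, under the conditional law of Theorem 1.

**Theorem 8.** *Assume (2), with any loss in (1) and $V\ge\sigma$.*

*(a) For all values of $S$ outside a set of probability at most $1/n$, every band $G$ and every $x\ge1$,*
$$P_\theta\big(|I_G|>CxL\sqrt{\log n}\;\ell_G\ \big|\ S\big)\le1/x.$$

*(b) If $\theta\in[V/4,3V/4]^n$ and $I$ is valid on $[0,V]^n$, then $P_\theta(|I|\ge c\,\ell_G\mid S)\ge0.7$.*

*(c) If $I$ is valid on $\mathbb R^n$ and $j>0$, then $P_\theta\big(|I|\ge c\,E_\theta[N_j\mid S]\ \big|\ S\big)\ge0.7$ for every $\theta$.*

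*For squared loss, (b) and (c) also hold with $S$ replaced by the ranking alone.*

Part (c) explains why Algorithm 1 uses a bound on $\theta$. Without one, a conditional interval is at least as long, up to a constant, as the bias that it should remove.

As an example, take squared loss, no comparable pairs, $V=\sigma=1$ and $\theta\equiv1/2$. Let $G$ be the upper half of the ranking. The central gaps are spacings of normal order statistics, so $\gamma_k\asymp1/n$ and
$$\ell_G\asymp\min_{q\ge0}\big(q+n/\sqrt{q+1}\big)\asymp n^{2/3}.$$
Intervals for the mean of $G$ that are valid on $\mathbb R^n$ do not shrink at all. Algorithm 1 has length $O_P((\log n/n)^{1/3})$, and no interval valid on $[0,1]^n$ improves on the exponent.

## 4 Conclusion

Under Gaussian noise, the spacings of the final isotonic fit record how much noise each cut has absorbed. With known variance and bounded means, they give simultaneous intervals that are nearly optimal among conditional procedures, for any partial order and any loss in (1). For squared loss they also give a stopping rule whose excess error vanishes uniformly over partial orders.

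Several questions remain. We do not claim that the exponent $7/8$ in Theorem 4 is the best possible. Theorem 8 does not exclude shorter intervals that condition on less, or that assume $\theta$ is isotonic. Our arguments use the continuity of the noise, so they do not cover Poisson or Bernoulli responses.

## 5 Appendix

We use the following standard facts about log-concave laws.

- **(F1)** Marginals and linear images of log-concave measures are log-concave (Prékopa 1973).
- **(F2)** If $X$ has a log-concave density, then $E[X-x\mid X>x]$ is nonincreasing in $x$. If also $X\ge0$, then $\operatorname{Var}X\le(EX)^2$, and $P(X\le uEX)\le u$ for $u>0$ (Barlow and Proschan 1975).
- **(F3)** Conditioning a Gaussian vector on a convex set does not increase the variance of any linear functional (Brascamp and Lieb 1976).
- **(F4)** If $X$ has a log-concave density, then $E\exp(c|X-EX|/\sqrt{\operatorname{Var}X})\le2$ (Borell 1974).

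We also need one elementary bound. If $X$ has density proportional to $e^{-H}$ on an interval, with $H$ convex, then
$$P\big(H(X)>\inf H+L\big)\le e^{-L}.\tag{9}$$
To see this, let $x_0$ be a mode, possibly an endpoint. Suppose that $x_1>x_0$ satisfies $H(x_1)=\inf H+L$. Convexity gives $H(x)\ge H(x-x_1+x_0)+L$ for $x>x_1$, so $P(X>x_1)\le e^{-L}P(X>x_0)$. If there is no such $x_1$, this side contributes nothing. Adding the same bound on the left gives (9).

**Theorem 1:**

**Proof.** Fix a ranking $\pi$. For $t\in\mathbb R^K$, let $At$ be the vector equal to $t_k$ on $B_k$. The fit has ranking $\pi$ exactly when $y=e+At$, with $e$ satisfying (3) and $t_1<\dots<t_K$.

Suppose that both $e$ and $e-Au$ satisfy (3). Since $\pm Au\in\mathcal C_\pi$, they have the same loss. Hence $u\ge0$ and $u\le0$, so $u=0$.

It follows that $e$ determines, and is determined by, the projection $y^\perp$ of $y$ on the orthogonal complement of the range of $A$. The block means of $y$ are independent Gaussians, independent of $y^\perp$. Given an admissible $y^\perp$, we have $t_k=\{y(B_k)-e(B_k)\}/|B_k|$. The only remaining condition is that these values increase. ∎

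**Proposition 2:**

**Proof.** Let $U$ be an upper set of $G$, and let $B_k\subseteq G$. By (3),
$$\sum_{i\in B_k}f_i'(\hat y_i)=0,\qquad \sum_{i\in U\cap B_k}f_i'(\hat y_i)\ge0.$$
Put $U^*=G\cap\{\hat y>\tau\}$. Since each $f_i'$ is nondecreasing,
$$\sum_Uf_i'(\tau)\ge\sum_U\{f_i'(\tau)-f_i'(\hat y_i)\}\ge\sum_{U^*}\{f_i'(\tau)-f_i'(\hat y_i)\}=\sum_{U^*}f_i'(\tau).$$

Suppose that equality holds and $A=U^*\setminus U$ is nonempty. Then $\sum_Af_i'(\hat y_i)=0$, and $f_i$ is affine on $[\tau,\hat y_i]$ for $i\in A$. For small $\delta>0$, the vector $h=-\delta1_A\in\mathcal C_\pi$ gives equality in (3), a contradiction.

Finally, (3) shows that $t_k$ is the least minimizer of $\sum_{B_k}f_i$. The weight of a band therefore lies between its smallest and largest fitted values. This gives the last claim. ∎

**Theorem 3:**

**Proof.** Condition on $S$ and fix $W$ below $W'$. Write $q,r$ and $q',r'$ for their parameters.

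Suppose first that both are interior. Use $t_1$ and the gaps as coordinates. In each window, replace the gaps by their sum and their proportions. The Jacobian is $r^q(r')^{q'}$.

Now condition on $t_1$, the gaps outside both windows, the proportions, and $r+r'$. This fixes $v$ and leaves one free coordinate. Increasing $r$ by $\delta$ changes $y$ by $\delta v$. By Theorem 1 the free coordinate has a log-concave density. At displacement $\delta$ from the observed point, its negative logarithm is, up to a constant,
$$H(\delta)=\frac{\|\varepsilon+\delta v\|^2}{2\sigma^2}-q\log\Big(1+\frac\delta r\Big)-q'\log\Big(1-\frac\delta{r'}\Big),\qquad -r<\delta<r'.$$

The same formula holds for end windows, whose logarithmic terms vanish:

- If only $W'$ is an end window, vary $r$ with $t_1$ fixed.
- If only $W$ is an end window, vary $r'$ with $t_K$ fixed.
- If both are end windows, vary $t_1$ with all gaps fixed.

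By (9), with probability at least $1-e^{-L}$ we have $H(\delta)-H(0)\ge-L$ for all admissible $\delta$. Put
$$Z=\frac{\langle\varepsilon,v\rangle}{\sigma^2}-d_W+d_{W'},\qquad Q=\frac{\|v\|^2}{2\sigma^2}+\frac q{r^2}+\frac{q'}{r'^2},\qquad \delta_0=\frac{\min(r,r')}2.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain $\delta Z+\delta^2Q\ge-L$ for $|\delta|\le\delta_0$. Taking $\delta=\pm\min(\sqrt{L/Q},\delta_0)$ gives
$$|Z|\le2\sqrt{LQ}+L/\delta_0,$$
which implies (5).

There are $\binom{K+3}4\le n^4$ pairs of windows, so a union bound proves the first claim. If $\theta\in[0,V]^n$, then (4) gives $|\langle\theta,v\rangle-\theta(G)|\le V(m_W+m_{W'})$. This proves the second. ∎

We record two consequences of (5). For a window $W$ that does not contain $K$, taking $W'=\{K\}$ gives
$$|\langle\varepsilon,v_W\rangle-\sigma^2d_W|\le\sigma\sqrt{2nL}+s_W.\tag{10}$$
This bound is trivial if $W$ contains $K$ but not $0$.

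Since $\langle\varepsilon,v_W\rangle\le\max_jN_j$, it follows that $\sigma^2d_W\le\Lambda+s_W$. If $q_W\ge25L$, then $s_W\le2.4\,\sigma^2\sqrt{q_WL}/r_W\le\sigma^2d_W/2$, and so $\sigma^2d_W\le2\Lambda$. Otherwise $s_W\le12\sigma^2L/r_W$. Therefore
$$s_W\le4\sigma\sqrt{\frac{\Lambda L}{r_W}}+\frac{12\sigma^2L}{r_W}\ \ \text{always},\qquad s_W\le5\Lambda\sqrt{\frac L{q_W}}\ \ \text{if }q_W\ge25L.\tag{11}$$

**Theorem 4:**

**Proof.** Write $\varepsilon=s\omega$ with $s=\|\varepsilon\|$. The direction $\omega$ is independent of $s$, and the density of $s$ is at most $C/\sigma$.

*Step 1: a measure on the amplitudes.* For an upper set $U$, let $P_U=(\omega(U),|U|)\in\mathbb R^2$. Define the convex polyhedral function
$$\Psi(x)=\max_U\{\theta(U)+\langle x,P_U\rangle\},\qquad x\in\mathbb R^2.$$
At $x=(s,-\tau)$ the expression being maximized is $y(U)-\tau|U|$. By Proposition 2 and continuity, $U_k$ attains the maximum for every finite $\tau\in[t_k,t_{k+1}]$.

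For each $x$ whose subdifferential $\partial\Psi(x)$ has positive area, place that area as a mass at the first coordinate $x_1$. Call the resulting measure $\mu$. It depends on $\omega$ but not on $s$. There are finitely many distinct subdifferentials, they have disjoint interiors, and they lie in the convex hull of the $P_U$. Hence
$$\mu(\mathbb R)\le n\|\omega\|_1\le n^{3/2}.$$

Let $\mu^*(s)=\sup_{\delta>0}\mu([s-\delta,s+\delta])/(2\delta)$. The Hardy–Littlewood inequality bounds the Lebesgue measure of $\{\mu^*>u\}$ by $C\mu(\mathbb R)/u$. Thus, with probability at least $1-\alpha/3$,
$$\mu^*(s)\le C_\alpha n^{3/2}/\sigma.\tag{12}$$

*Step 2: departures from an affine function.* This step follows the pattern of Alexandrov's estimate for convex functions (see Gutiérrez 2001).

Take three distinct nested cuts that attain $\Psi(s,-\tau)$ at levels $\tau$ in an interval of length $2h$. Let $T$ be the triangle formed by their points $P_U$. Let $m$ be the difference in size between the outer two cuts. Let $D$ be the distance, parallel to the first axis, from the middle vertex to the opposite side. Then $T$ has area $mD/2$. We claim that
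$$D^2\le192\,h\,\mu^*(s).\tag{13}$$

Assume $D>0$. Let $x_0=(s,-\tau)$, where $\tau$ is the chosen level of the middle cut. Each of the three cuts is within $2hm$ of optimal at $x_0$, so
$$\Psi(x_0+z)\ge\Psi(x_0)-2hm+\max_{P\in T}\langle z,P\rangle.$$

Let $w(z)$ be the difference between the maximum and the minimum of $\langle z,\cdot\rangle$ on $T$. Then $w(z)\ge D|z_1|$. Let $T'$ be $T$ shrunk by one half about its centroid. The maximum exceeds the value at the centroid by at least $w(z)/3$. So for every $P'\in T'$,
$$\Psi(x_0+z)-\langle z,P'\rangle\ge\Psi(x_0)-2hm+w(z)/6.$$

The left side is therefore coercive, and it attains its minimum at some $z$ with $|z_1|\le12hm/D$. At that point $P'\in\partial\Psi(x_0+z)$. Consequently
$$\mu\big([s-12hm/D,\ s+12hm/D]\big)\ge\operatorname{area}(T')=mD/8,$$
which proves (13).

*Step 3: conclusion.* With probability at least $1-\alpha$, three events hold together: (12), the bound $s^2\le3\sigma^2n/\alpha$, and (5) at level $\alpha/3$. On them $\Lambda\le C_\alpha\sigma n$.

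Fix $0<j<K$. Every cut in $W^-\cup W^+$ is optimal at some level in $[t_j-h,t_j+h]$. Let $A$ be the affine function of $|U_k|$ that agrees with $N_k$ at the two extreme cuts of this set. If the set has only one cut, take $A$ constant. By (12) and (13), all $k\in W^-\cup W^+$ satisfy
$$|N_k-A(|U_k|)|\le s\sqrt{192h\mu^*(s)}\le C_\alpha\sqrt{\sigma h}\;n^{5/4}=:\Delta.$$

Ramps are convex combinations of indicators of these cuts. So (6) gives
$$\big|\lambda\langle\varepsilon,v_{W^-}\rangle+(1-\lambda)\langle\varepsilon,v_{W^+}\rangle-N_j\big|\le2\Delta.$$
Both windows have $r_W\ge h$. By (10) and (11),
$$|\hat N_j-N_j|\le2\Delta+\sigma\sqrt{2nL}+4\sigma\sqrt{\Lambda L/h}+12\sigma^2L/h.$$
For our choice of $h$, each term is at most $C_\alpha\sigma n^{7/8}(\log n)^{1/4}$. Finally, $N_K=0$, and $|N_0|\le\sigma\sqrt{2nL}$ by (10). ∎

**Theorem 7:**

**Proof.** In Algorithm 1 we have $0\le v\le1$, so $\|v\|^2\le\min(n,\ |G|+m_W+m_{W'})$.

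(a) Let $q=\lceil25L+\{\Lambda^2L/(Vb)^2\}^{1/3}\rceil$, and take
$$W=\{\max(j-q,0),\dots,j\},\qquad W'=\{j',\dots,\min(j'+q,K)\}.$$
Each window has $m_W\le qb$. Each is either an end window or, by (11), has $s_W\le5\Lambda\sqrt{L/q}$. Also $\sigma\sqrt{qbL}\le Vqb$. The radius is therefore at most
$$C\big\{\sigma\sqrt{|G|L}+Vqb+\Lambda\sqrt{L/q}\big\},$$
which gives (a).

(b) Let $\Gamma=(\sigma^2n\Lambda L)^{1/3}$, so that $\Gamma\ge\sigma\sqrt{nL}$, and put $u=\Gamma/n$. The function $\tau\mapsto\#\{i:|\hat y_i-\tau|\le u\}$ has integral $2\Gamma$. It therefore exceeds $2\Gamma/(pV)$ on a set of measure at most $pV$.

Let $k(\tau)=\#\{1\le k\le K:t_k\le\tau\}$. For $\tau,\tau'$ outside that set, take
$$W=\{k(\tau-u),\dots,k(\tau)\},\qquad W'=\{k(\tau'),\dots,k(\tau'+u)\}.$$
Each window has $Vm_W\le2\Gamma/p$ and $r_W\ge u$. By (11), each has $s_W\le16\Gamma$. ∎

**Theorem 8:**

**Proof.** Probabilities and moments are conditional on $S$ unless stated otherwise. By Theorem 1 and (F1), linear functionals of $t$ have log-concave laws.

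*Step 1: nearby mean gaps are comparable.* Let $D=\sigma\sqrt{2\log(16n^2)}$. Unconditionally, $P(\|\varepsilon\|_\infty>D)\le1/(8n)$. By Markov's inequality, the conditional probability is at most $1/8$ for all $S$ outside a set of probability at most $1/n$.

For such $S$, let $k\ne l$ be interior cuts, and let the band $A$ between them have size $m$. We show that
$$\gamma_k\ge c\min\{\gamma_l,\ \sigma^2/(Dm)\}.\tag{14}$$

Put $u=\min\{\gamma_l/8,\ \sigma^2/(Dm)\}$. Condition further on the line through $y$ in direction $1_A$. This fixes $g_k+g_l$. On $(0,g_k+g_l)$, the gap $g_k$ then has density proportional to $e^{-H}$, with $|H'|=|\varepsilon(A)|/\sigma^2$ and $H''=m/\sigma^2$.

Suppose that the line contains a point with $0<g_k\le u\le g_l$ and $\|\varepsilon\|_\infty\le D$. Then $|H'|\le(D+u)m/\sigma^2\le2/u$ throughout $(0,u)$. The density varies there by a factor of at most $e^2$. So on such a line, $g_k\le u/(8e^2)$ has probability at most $1/8$.

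By (F2), $P(g_l<u)\le1/8$. Altogether $P(g_k\le u/(8e^2))\le3/8$, which proves (14).

*Step 2: proof of (a).* If $\ell_G=V|G|$, there is nothing to prove. Otherwise the windows attaining $\kappa_j$ and $\kappa_{j'}$ have $m_W+m_{W'}<|G|$, so they are disjoint.

Suppose that the window $W$ attaining $\kappa_j$ is interior. Let $J=q_W+1$ and $\gamma^*=\max_{k\in W}\gamma_k$. There are two cases.

- If $\gamma^*Dm_W\le\sigma^2$, then (14) gives $Er_W\ge cJ\gamma^*$. Hence $\sqrt J/Er_W\le C(\sum_W\gamma_k^2)^{-1/2}$.
- Otherwise (14) gives $\sigma^2/\gamma_j\le CDm_W\le C\sqrt{\log n}\;\kappa_j$. In this case replace $W$ by $\{j\}$.

In both cases we have a window containing $j$ with
$$Vm_W+\frac{\sigma^2\sqrt{q_W+1}}{Er_W}\le C\sqrt{\log n}\;\kappa_j.$$
An end window attaining $\kappa_j$ satisfies this already. Treat $j'$ in the same way.

Now $s_W\le4\sigma^2L\sqrt{q_W+1}/r_W$. For an interior window, (F2) gives $P(r_W\le Er_W/(2x))\le1/(2x)$. Also $\sigma\|v\|\le\sigma\sqrt{|G|}+V(m_W+m_{W'})$. Substituting in the radius proves (a).

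*Step 3: gaps are negatively correlated.* By Theorem 1, $(t_k)$ is a Markov chain. Given $t_k=x$, the next value $t_{k+1}$ has a fixed law conditioned to exceed $x$, and this law is log-concave by (F1).

Hence $t_{k+1}$ is stochastically increasing in $x$. By (F2), $E[g_k\mid t_k=x]$ is nonincreasing in $x$. It follows that $E[g_l\mid t_{k+1}]$ is nonincreasing for $l>k$. Reversing the chain shows that $E[g_k\mid t_{k+1}]$ is nondecreasing.

The gaps $g_k$ and $g_l$ are independent given $t_{k+1}$, so $\operatorname{Cov}(g_k,g_l)\le0$. Using (F2) again, for all $\eta_k\ge0$,
$$\operatorname{Var}\Big(\sum_{k=1}^{K-1}\eta_kg_k\Big)\le\sum_{k=1}^{K-1}\eta_k^2\gamma_k^2.\tag{15}$$

*Step 4: a two-point bound.* Let $\beta$ be constant on blocks, and put $X=\langle\beta,\hat y\rangle/\sigma^2$. The conditional law under $\theta+\beta$ has density $e^X/Ee^X$ with respect to the law under $\theta$.

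By (F4) there is an absolute constant $c_0\le1/4$ such that $\operatorname{Var}X\le c_0^2$ makes the total variation distance between these laws at most $0.1$. An interval that is valid at both points then contains both targets with probability at least $0.7$ under $\theta$. Thus
$$P_\theta\big(|I|\ge|\beta(G)|\big)\ge0.7.\tag{16}$$

*Step 5: proof of (b).* First take $\beta=c_0\sigma|G|^{-1/2}1_G$. Then $\|\beta\|_\infty\le V/4$, and $\operatorname{Var}X\le c_0^2$ by (F3). So (16) holds with $\beta(G)=c_0\sigma\sqrt{|G|}$.

Next suppose that $\kappa_j>0$, and define
$$M=\tfrac14\min(\kappa_j,V|G|),\qquad \eta_k=\Big(M-V\,\big||U_k|-|U_j|\big|\Big)_+.$$
The support of $\eta$ is a window $W\ni j$ with $Vm_W<2M\le\kappa_j/2$. By the definition of $\kappa_j$,
$$\sigma^2\Big(\sum_{k\in W}\gamma_k^2\Big)^{-1/2}\ge\kappa_j/2\ge2M.$$
In particular $W$ is interior, so $\eta_0=\eta_K=0$. Also $\eta_{j'}=0$, because $M\le V|G|$.

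Let $\beta$ equal $c_0(\eta_{k-1}-\eta_k)/|B_k|$ on $B_k$. Then
$$\|\beta\|_\infty\le V/4,\qquad\beta(G)=c_0M,\qquad X=c_0\sigma^{-2}\sum_{k\in W}\eta_kg_k.$$
By (15), $\operatorname{Var}X\le c_0^2$, so (16) applies. The same construction works at $j'$. The largest of the three resulting bounds is at least $c\,\ell_G$.

*Step 6: proof of (c).* Use the same $\beta$, now with $\eta_j=\sigma^2/\gamma_j$ and all other $\eta_k$ zero. No bound on $\|\beta\|_\infty$ is needed, so (16) holds with $\beta(G)=c_0\sigma^2/\gamma_j$.

Translating $t_{j+1},\dots,t_K$ by $\delta>0$, and then using (F2), gives
$$E\exp\Big(-\frac{\delta N_j}{\sigma^2}-\frac{\delta^2|U_j|}{2\sigma^2}\Big)=P(g_j>\delta)\ge1-\frac\delta{\gamma_j}.$$
Comparing derivatives at $\delta=0$ shows that $EN_j\le\sigma^2/\gamma_j$. This proves (c).

Finally, for squared loss $e=y^\perp$. Given the ranking, it is independent of $t$, and its law does not change when a block-constant $\beta$ is added to $\theta$. Steps 3 to 6 therefore apply conditionally on the ranking alone. ∎
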